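# The Resolution Limit of Community Detection on a Randomly Growing Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a community can be and still be detected in the planted forest model of Wang and Xu. In this model each community is a preferential attachment tree with parameter $\alpha>-1$, and the trees are overlaid with Erdős–Rényi noise, here of bounded average degree $c$. In a network of $n$ nodes, the critical community size is $n^{1/(3+\alpha)}$ when $\alpha\le0$, and $\exp(\sqrt{(\log n)/\kappa})$ when $\alpha>0$, for an explicit constant $\kappa(\alpha,c)$. Both thresholds are sharp on the logarithmic scale, so the critical size jumps from $n^{1/3}$ to $n^{o(1)}$ at linear preferential attachment. Below the threshold, adding a community changes the law of the graph by $o(1)$ in total variation, and no method can name even one of its members. Above it, a polynomial-time algorithm whose only input is the graph finds the number of communities and recovers the core of each.

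## 1 Introduction

Before the nodes of a network can be clustered, one has to decide how many communities it contains. Communities in real networks differ greatly in size, so this decision depends on how small a community can be before it disappears into the rest of the graph.

We answer this question for networks formed by growth. In the planted forest model of Wang and Xu (2026), which builds on Crane and Xu (2024), each community grows as a preferential attachment tree. The observer sees the union of the trees with an Erdős–Rényi graph. Wang and Xu proved that, already for noise of bounded average degree, a positive fraction of the nodes must be misclassified, while the central nodes of each community can be recovered.

Their guarantees require every community to hold a fixed fraction of the nodes. They also require either the number of communities $K$ or degree thresholds calibrated to the model. Wang and Xu list as open problems the treatment of communities of size $o(n)$ and the estimation of $K$ without delicate tuning. We resolve both problems for noise of bounded average degree. The answer is governed by the critical size
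$$
m_*=\begin{cases}n^{1/(3+\alpha)},&-1<\alpha\le0,\\ \exp\big(\sqrt{(\log n)/\kappa}\big),&\alpha>0,\end{cases}
$$
where $3+\alpha$ is the exponent of the degree distribution and $\kappa$ is given in Definition 2.

Our first result is an information-theoretic lower bound. For $a<1$, a network with an extra community of size about $m_*^a$ is asymptotically indistinguishable from a network without it. The reason is that a single large tree already has many branches attached by paths so weak that they look like noise.

Our second result is a matching algorithm. It declares a node to be the leader of a community when every path to a node of higher degree passes through a deep enough valley of low degrees. If all communities have size at least $m_*^a$ with $a>1$, there is exactly one leader in each, and the high-degree nodes of every community are labeled correctly. The algorithm does not use $K$, $\alpha$, the noise level or the community sizes. It is also consistent throughout the denser, balanced regime of Wang and Xu.

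Two features of the threshold are unexpected. It is discontinuous at $\alpha=0$, the boundary between infinite and finite degree variance. Moreover, stronger preferential attachment makes small communities harder to detect, although it increases the noise that the guarantees of Wang and Xu tolerate for large ones.

Section 2 defines the model and states the lower bound. Section 3 describes the algorithm, and Section 4 gives its guarantees. All proofs are in the supplementary material.

### 1.1 Literature Review

Crane and Xu (2024) infer the number of trees by MCMC, without a consistency theorem. Root finding in a single noisy uniform attachment tree is studied by Devroye, Lugosi and Maitra (2026) and Bhamidi and Sakanaveeti (2026). Hajek and Sankagiri (2019) and Wang and Wang (2026) recover communities in a different model, where attachment probabilities depend on node types and each type has linear size. To our knowledge, no detection threshold was known for communities of sublinear size in the planted forest model.

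Small communities in static graphs are studied by Arias-Castro and Verzelen (2014), Bogerd et al. (2021) and Jin et al. (2023). There a community is a set with excess edges. Massoulié, Stephan and Towsley (2019) detect a tree planted in pure noise. In our problem the background is itself a growing tree, and a community differs from a branch by one missing edge. The term *resolution limit* comes from Fortunato and Barthélemy (2007), who used it for a limitation of modularity. Our limit applies to all methods.

Choosing as centers the points that are far from any higher point is the idea of density peak clustering (Rodriguez and Laio, 2014). Shi et al. (2024), among others, apply it to networks using degree and graph distance. Our contribution here is the path cost and the threshold that make the idea optimal.

The proofs use the tree likelihood of Shah and Zaman (2011) and Crane and Xu (2021), the branching process embedding of Rudas, Tóth and Valkó (2007), and the mixed Poisson description of Berger et al. (2014). Exchanging a tree edge with a noise edge is also the starting point of the impossibility theorem of Wang and Xu.

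## 2 Model and Problem Formulation

### 2.1 Notation

Fix $\alpha>-1$ and put
$$\gamma=\frac1{2+\alpha},\qquad \rho=1-\gamma .$$
We write $D(v)$ for the degree of $v$ in the observed graph, $\Delta=\max_vD(v)$, and $\deg(v)$ for the degree in a tree or forest. In a rooted tree, $u\succeq v$ means that $u$ is $v$ or an ancestor of $v$. The *size* of a node $u$ is $s(u)=|\{v:u\succeq v\}|$. The *apex* of a tree path is its node closest to the root.

"With high probability" (whp) means with probability tending to one. The constants $C$ and $c'>0$ do not depend on $n$ and may change from line to line.

### 2.2 Planted Forest Model

**Definition 1.** An $\mathrm{APA}(\alpha)$ tree starts from a root joined to a second node. Each later node attaches to an existing node $u$ with probability proportional to $\deg(u)+\alpha$.

Let $\ell$ partition $n$ nodes into communities of sizes $n_1,\dots,n_K$, and let $\pi$ be an arrival ordering. Grow an independent $\mathrm{APA}(\alpha)$ tree $T^k$ on each community, in the order $\pi$, and call their union $F$. Let $G$ be the union of $F$ with an independent Erdős–Rényi graph of edge probability $\theta$. We write $G\sim\mathrm{PF}(\alpha,\theta,\ell,\pi)$.

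Only $G$ is observed. Except in Theorem 3, we assume that $n\theta\to c\in(0,\infty)$.

We also use a construction in continuous time. Give each node $u$ an independent variable $\chi_u\sim\mathrm{Gamma}(1+\alpha,1)$. Let it bear children according to a Poisson process of intensity $\chi_u\gamma e^{\gamma y}\,dy$ in its age $y$. Let $\mathcal B(t)$ be the family tree at time $t$ of a *founder* born at time $0$.

After averaging over $\chi_u$, a node with $i$ children gives birth at rate $\gamma(i+1+\alpha)$. Hence, if we join the founders of two independent copies by an edge and stop at the time $\tau_N$ when there are $N$ nodes, we obtain an $\mathrm{APA}(\alpha)$ tree. A node of age $y$ typically has size about $e^y$ and degree about $e^{\gamma y}$.

### 2.3 Small Community Detection Problem

**Definition 2.** For $\alpha\le0$, let $m_*=n^{1/(3+\alpha)}$. For $\alpha>0$, let $m_*=\exp(\sqrt{(\log n)/\kappa})$, where
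$$
\nu=\frac{2(1+\alpha)}\alpha,\qquad \lambda=\frac{c+\nu+\sqrt{(c-\nu)^2+8c}}2,
$$
$$
\varphi(\beta)=1-2\gamma-2\rho\int_0^1e^{-\beta x}dx,\qquad \kappa=\max_{\beta\ge\log\lambda}\frac{\varphi(\beta)}\beta .
$$

The maximum exists and is positive, because $\varphi(\beta)\to1-2\gamma>0$ as $\beta\to\infty$. The numbers $\nu$ and $\lambda$ are the growth rates of the number of paths of a given length, in the tree and in the noisy graph respectively. The latter satisfies $\lambda>\nu$ and
$$
\frac c\lambda\Big(1+\frac2{\lambda-\nu}\Big)=1.\tag{1}
$$

Let $\mathbb P_0$ be the model with one community. Let $\mathbb P_1$ be the model with two communities, where the smaller one is a uniformly random set whose size is uniform on $\{m,\dots,2m-1\}$. In both models, $\pi$ is uniformly random.

**Theorem 1.** *Suppose that $n\theta\to c\in(0,\infty)$ and $\log m/\log m_*\to a\in(0,1)$. Then the total variation distance between the laws of $G$ under $\mathbb P_0$ and $\mathbb P_1$ tends to zero. Moreover, for every rule that selects a node $\hat v=\hat v(G)$,*
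$$\mathbb P_1(\hat v\text{ belongs to the smaller community})\to0 .$$

The same total variation bound holds for $K$ against $K+1$ communities, for any fixed $K$. Indeed, adding $K-1$ further trees of size $m$, with their noise edges, is the same random operation under both hypotheses.

**Remark 1.** Here is the heuristic behind $m_*$. A tree on $n$ nodes has about $n/m$ branches of size about $m$. The ancestors of such a branch usually have degree at least of order $m^\gamma$. An ancestor has a smaller degree $d$ with probability about $d^{2+\alpha}/m$. Thus about
$$\frac nm\prod_i\frac{d_i^{2+\alpha}}m$$
branches hang from the rest of the tree by a path with low degrees $d_1,d_2,\dots$. A true community is joined to outside hubs by similar paths, which use noise edges. It is hidden when one of these paths makes the displayed number large.

For $\alpha\le0$, a single noise edge joins a child of an inside hub to a child of an outside hub. The best such edge has $d_1d_2\approx m^{2\gamma-1}$, which gives $nm^{-(3+\alpha)}$. For $\alpha>0$ there is no such edge. The best path then has length of order $\log m$ and gives $n\exp(-\kappa\log^2m)$.

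## 3 A Two-Stage Algorithm

Rank the nodes by degree, breaking ties in any fixed way, and set $b=(\log n)^4$.

### 3.1 Stage I: Finding the Leaders

The *cost* of a path $v=v_0,v_1,\dots,v_j$ in $G$ is
$$
D(v)\prod_{i=1}^{j-1}\max\Big\{1,\frac{D(v)}{b\,D(v_i)}\Big\}.\tag{2}
$$
The *isolation* $I(v)$ is the least cost of a path from $v$ to a node of higher rank. If there is no such path, $I(v)=\infty$. We call $v$ a *leader* if
$$I(v)>b\Delta,$$
and we let $\hat K$ be the number of leaders.

Up to logarithmic corrections, the count in Remark 1 equals $n/I(v)^{2+\alpha}$. It is small when $I(v)$ exceeds $n^\gamma$, which is the order of $\Delta$. This is why the rule does not need $\alpha$.

### 3.2 Stage II: Assigning Labels

Each node that is not a leader points to the endpoint of a path attaining $I(v)$. Ranks increase along pointers, so following them ends at a leader. That leader is the label $\hat\ell(v)$.

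**Remark 2.** After taking logarithms, $I(v)$ is a shortest-path distance with nonnegative node weights. One run of Dijkstra's algorithm per node carries out both stages in time $O(n|E(G)|+n^2\log n)$.

## 4 Theoretical Analysis

Let $v_k$ be the node of highest rank in community $k$.

**Theorem 2.** *Let $G\sim\mathrm{PF}(\alpha,\theta,\ell,\pi)$ with $K$ fixed and $n\theta\to c\in(0,\infty)$. Suppose that $\min_kn_k\ge m_*^a$ for some $a>1$, and fix $\zeta>\gamma(1+\gamma)/(2+\gamma)$. Then with high probability:*

1. *the leaders are exactly $v_1,\dots,v_K$, so that $\hat K=K$;*
2. *for every $k$, each node $v$ of community $k$ with $D(v)\ge n_k^\zeta$ has $\hat\ell(v)=v_k$.*

We may take $\zeta<\gamma$, so the second claim covers any fixed number of the earliest nodes of every community. For linear preferential attachment ($\alpha=0$), communities of size $n^{1/3+\varepsilon}$ are found, and all their nodes of degree at least $n_k^{3/10+\varepsilon}$ are labeled correctly.

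Theorem 2 holds along every sequence of parameters, and worst-case risk is at least Bayes risk. The two theorems therefore give the following.

**Corollary 1.** *Let $n\theta\to c\in(0,\infty)$, and fix $K_0\ge2$ and $a>0$. Let $\mathcal R_n(a)$ be the minimax probability of misestimating $K$, over planted forests with at most $K_0$ communities, all of size at least $m_*^a$. Then $\mathcal R_n(a)\to0$ if $a>1$, and $\liminf\mathcal R_n(a)\ge1/2$ if $a<1$.*

**Remark 3.** For $\alpha\le0$ the threshold does not depend on $c$. For $\alpha>0$ it does not depend on $c$ when $c$ is small. Indeed, $\varphi(\beta)>0$ forces $\beta>\log\nu$, while $\lambda\downarrow\nu$ as $c\downarrow0$. As $c\to\infty$, we have $\kappa\sim\alpha/((2+\alpha)\log c)$.

The same algorithm estimates $K$ under the assumptions of Wang and Xu, which allow denser noise but require balanced communities.

**Theorem 3.** *Let $K$ be fixed and $\min_kn_k\asymp n$, and let $\theta=O(n^{-\frac{1+\alpha}{2+\alpha}-\delta})$ for some $\delta>0$. Then whp the leaders are exactly $v_1,\dots,v_K$, and every node of degree at least $n^\gamma/\log n$ is assigned to the leader of its own community.*

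## 5 Discussion

For noise of bounded average degree, we have found the first-order asymptotics of the logarithm of the smallest detectable community size. At this precision, nothing is lost by requiring polynomial time or by not knowing the parameters.

The results are asymptotic. The factor $b$ was chosen to keep the proofs short and is too conservative for moderate $n$, and we have not tested the method on data. For $\alpha>0$, the subpolynomial threshold drops below $n^{1/(3+\alpha)}$ only for extremely large $n$. Open problems include the critical window, the threshold when $n\theta$ grows polynomially, and models in which each new node brings several edges.

---

# Supplementary Material

General facts about preferential attachment trees (Lemmas 6–8) are collected in Section S3.

## S1 Proofs for Section 2

Put $L=\log m$. For large $n$ we have $L\ge c'\sqrt{\log n}$ and $m\le\sqrt n$. If $\alpha>0$, then also $L=O(\sqrt{\log n})$.

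### S1.1 Routes and their likelihood ratios

For $n-2m\le N\le n$, let $\mathbb P_0^N$ and $\mathbb P_1^N$ be the two models on a given set of $N$ nodes, always with the same $\theta$ and $m$. Under $\mathbb P^N_0$ we record $G$ and the rooted tree $T$. Under $\mathbb P^N_1$ we record $G$ and $F=(T^1,T^2)$. Here the large tree $T^1$ is rooted, while the small tree $T^2$, of size $k\in[m,2m)$, is unrooted.

For a rooted tree, let
$$w(T)=\prod_v\frac{\psi(\deg v)}{s(v)},\qquad \psi(d)=\prod_{i=1}^{d-1}(i+\alpha).$$
A rooted tree on $N$ nodes is compatible with $N!/\prod_vs(v)$ arrival orderings. Given any of them, it has probability $\prod_v\psi(\deg v)/Z_N$, where
$$Z_N=\prod_{i=2}^{N-1}\big((2+\alpha)i-2\big)=\gamma^{2-N}\,\frac{\Gamma(N-2\gamma)}{\Gamma(2-2\gamma)}.$$
Hence $\mathbb P_0^N(T)=w(T)/Z_N$.

Write $w(T^2,u)$ for the weight of $T^2$ rooted at $u$, and set
$$w(F)=w(T^1)\sum_uw(T^2,u),\qquad p(u)=\frac{w(T^2,u)}{\sum_{u'}w(T^2,u')}.$$
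Thus $p$ is the conditional law of the true root of $T^2$, given $T^2$.

Fix integers $S$ and $J$. When $\alpha\le0$ we take $J=1$, and $S$ plays no role. When $\alpha>0$, Lemma 2 will choose a constant $S$ and $J=O(L)$. Call a node of $T^1$ *peripheral* if it has a parent of size at most $S$.

**Definition 3.** A *route* for $(F,G)$ is a path $x=(x_0,\dots,x_j)$ in $G$, with $1\le j\le J$, such that:

- $x_0\in T^2$ and $x_1,\dots,x_j\in T^1$;
- the interior nodes $x_1,\dots,x_{j-1}$ are peripheral;
- no interior node is an ancestor of $x_j$.

The *merged tree* $F^x$ is obtained by rooting $T^2$ at $x_0$, making $x_{i+1}$ the parent of $x_i$ for each $i<j$, and keeping all other parents.

The ancestral line of $x_j$ is unchanged, so $F^x$ is a spanning tree of $G$ with the root of $T^1$. Only $T^2$ and the subtrees of the interior nodes move. Consequently, sizes change by at most $2m+JS\le3m$, and interior nodes end with size at most $3m$. Among the other nodes of $T^1$, only those $u\succeq x_j$ can increase in size.

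Given a forest with $e$ edges, a graph $G$ containing it has probability $\theta^{|E(G)|-e}(1-\theta)^{\binom N2-|E(G)|}$. Therefore
$$
Q(F,x):=\frac{\mathbb P_0^N(F^x,G)}{\mathbb P_1^N(F,G)}=q_{N,k}\frac{w(F^x)}{w(F)},\qquad q_{N,k}=\frac m\theta\binom Nk\frac{Z_{N-k}Z_k}{Z_N}.
$$
Since $\Gamma(i-2\gamma)/i!\sim i^{-1-2\gamma}$, we have, uniformly in $N$ and $k$,
$$q_{N,k}=(1+o(1))\,q_{n,k}\asymp nm^{-2\gamma}.\tag{S1}$$
For a route with one edge,
$$
\frac{w(F^x)}{w(F)}=p(x_0)\,(\deg x_0+\alpha)(\deg x_1+\alpha)\prod_{u\succeq x_1}\frac{s(u)}{s(u)+k}.\tag{S2}
$$

Call $(F,x)$ a *preimage* of $(T,G)$ if $F\subset G$, $x$ is a route for $(F,G)$, and $F^x=T$. With $\delta>0$ from Lemma 2 and $\eta=n^{-\delta}$, define
$$
\Lambda(F,G)=\sum_{\text{routes }x}Q(F,x),\qquad W(T,G)=\sum_{\text{preimages }(F,x)}\min\Big\{\eta,\frac1{\Lambda(F,G)}\Big\}.
$$
By the definition of $Q$, every function $U\ge0$ satisfies
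$$
\mathbb E_0^N[W\,U(T,G)]=\mathbb E_1^N\sum_xQ(F,x)\min\{\eta,1/\Lambda\}\,U(F^x,G).\tag{S3}
$$
The coefficients on the right sum to $\min\{\eta\Lambda,1\}$. In particular, $\mathbb E_0^NW\le1$.

Call a node *light* if its degree in $G$ is at most $2\log n$. In a preimage, the route is the start of the ancestral line of $x_0$ in $T$. So a preimage is determined by $x_0$, by $j$, and by the former parents of the interior nodes. This gives the following count.

> **(Count)** Suppose that $T$ has height $O(\log n)$, and fix a node $v$. The number of preimages that have a light interior and whose small tree contains $v$ is at most $O(\log n)\,J(2\log n)^J=n^{o(1)}$.

Finally, let $\Omega$ be the event that both trees of $F$ have diameter at most $20\log n$, and that each node meets at most $\log n$ edges of $G$ outside $F$. By Lemma 6(b) and a binomial tail bound, $\mathbb P_1(\Omega)\to1$. On $\Omega$, every route has a light interior and every merged tree has height $O(\log n)$.

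### S1.2 Proof of Theorem 1

By Lemma 2 below, $\eta\Lambda\ge1$ whp under $\mathbb P_1$. Hence (S3) gives, uniformly over sets $\mathcal A$ of graphs,
$$\mathbb P_1(G\in\mathcal A)=\mathbb E_0[W\,\mathbf 1\{G\in\mathcal A\}]+o(1).\tag{S4}$$
In particular, $\mathbb E_0W\to1$.

Let $G^1$ be the subgraph of $G$ induced on the nodes of $T^1$. Given this node set, $(T^1,G^1)$ has law $\mathbb P_0^{n-k}$. Apply (S3) with $U=\min\{W,2\}$, and then Lemma 1 below, to get
$$\mathbb E_0[W\min\{W,2\}]\le(1+o(1))\,\mathbb E_1W(T^1,G^1)+o(1)\le1+o(1).$$
For $z\ge0$ we have $z\min\{z,2\}-2z+1=\min\{(z-1)^2,1\}$. It follows that $W\to1$ in $\mathbb P_0$-probability. Since $W\ge0$ and $\mathbb E_0W\to1$, we obtain $\mathbb E_0|W-1|\to0$. With (S4), this proves the first claim.

For the second claim, the same change of measure gives
$$\mathbb P_1(\hat v\in T^2,\ \Omega,\ \eta\Lambda\ge1)\le\eta\,\mathbb E_0\big|\{\text{preimages }(F,x):(F,G)\in\Omega,\ \hat v\in T^2\}\big|.$$
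By (Count), the right side is at most $n^{-\delta+o(1)}$. ∎

**Lemma 1.** *Uniformly over $(F,G)\in\Omega$ and routes $x$,*
$$W(F^x,G)\le(1+o(1))\,W(T^1,G^1)+o(1).$$

*Proof.* Write $T=F^x$. We will discard $o(1/\eta)$ preimages of $(T,G)$. We will map the others injectively to preimages of $(T^1,G^1)$, by a map $(F',x')\mapsto(F'',x')$ with
$$\Lambda(F',G)\ge(1-o(1))\,\Lambda(F'',G^1).\tag{S5}$$
Each term of $W$ is at most $\eta$, so this suffices.

**Case $\alpha\le0$.** Here $J=1$, so a preimage is obtained by cutting the edge above a node whose size in $T$ lies in $[m,2m)$. Discard it if this node lies in $T^2$ or is an ancestor of $x_0$. The tree $T^2$ cannot contain two disjoint subtrees of size $m$. So the discarded nodes lie on one ancestral line, and there are $O(\log n)$ of them.

Any other such node has the same subtree in $T$ and in $T^1$. Let $F''$ be $T^1$ cut above that node. Then $F'$ is $F''$ with $T^2$ attached to its large tree, which can only increase degrees and sizes there. Every route for $(F'',G^1)$ is a route for $(F',G)$, and (S5) follows from (S1) and (S2).

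**Case $\alpha>0$.** Let $M=n^{\delta/3}$, and recall that $m=n^{o(1)}$. The *trunk* is the set of nodes of size greater than $M$ in $T^1$. The components of the rest of $T^1$ are *blocks*. Let $X$ be the union of $T^2$ and the blocks that meet $x$, so that $|X|\le Mn^{o(1)}$.

The trees $T$ and $T^1$ agree outside $X$. In each of them, the nodes of $X$ form complete subtrees hanging from the trunk. Degrees outside $X$ also agree, except that $x_j$ gains one edge if it lies in the trunk.

*Step 1: discarding preimages.* Applying or undoing a route removes at most $J$ edges. So in any preimage $(F',x')$ of $(T,G)$, the interior nodes have degree at most $S+2J+\log n$ in $G$, and are light.

Let $X^+$ consist of $X$ and all nodes joined to $X$ by a path with at most $J$ edges and a light interior. Nodes of $X$ have degree at most $M+\log n$ in $G$, so $|X^+|\le M^2n^{o(1)}$. Discard the preimages whose small tree meets $X^+$. By (Count), there are at most $M^2n^{o(1)}=o(1/\eta)$ of them.

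*Step 2: the map.* For a remaining preimage $(F',x')$, the small tree, the route $x'$ and the $F'$-parents of its interior nodes all avoid $X$. So the changes of parent that turn $T$ into $F'$ can also be made in $T^1$. Call the result $F''$. It differs from $F'$ only in the subtrees formed by $X$, which hang from the trunk.

Trunk nodes have size at least $M/2$ in both $F'$ and $F''$. Thus
$$\text{each }u\notin X\text{ has }\ s_{F'}(u)=s_{F''}(u)\ \text{ or }\ \min\{s_{F'}(u),s_{F''}(u)\}\ge M/2.\tag{S6}$$
In particular, the interior nodes of $x'$ remain peripheral in $F''$. So $(F'',x')$ is a preimage of $(T^1,G^1)$, and it determines $(F',x')$.

*Step 3: comparing the ratios.* Let $y$ be any route for $(F'',G^1)$. Its interior is light, as in Step 1. Hence $y$ and the parents of its interior nodes avoid $X$. By (S6), $y$ is also a route for $(F',G)$.

Applying $y$ changes degrees and sizes by the same amounts in $F'$ and in $F''$, and changes nothing in $X$. The degree factors in the two weight ratios are therefore equal, unless $y$ ends at $x_j$. In that case the factor for $F'$ is the larger one.

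The large trees of $F'$ and $F''$ have height $O(\log n)$, because a node of size greater than $S$ keeps its ancestral line under a merge. So $y$ changes the sizes of $O(J\log n)$ of their nodes. By (S6), for each such node the two size factors are either equal or both $1+O(m/M)$.

Since $mJ\log n/M\to0$, (S1) gives $Q(F',y)\ge(1-o(1))\,Q(F'',y)$. Summing over $y$ proves (S5). ∎

**Lemma 2.** *One can choose $S$, $J$ and a constant $\delta>0$ so that, whp under $\mathbb P_1$, some route has $Q(F,x)\ge n^\delta$.*

*Proof.* Condition on $k$, and root $T^2$ at its true root $o$.

**Step 1: moving the root.** By Lemma 7, whp $o$ is among the $\lfloor\sqrt L\rfloor$ nodes of highest degree in $T^2$. The probability that it is among them and has $p(o)<1/L$ is at most $L^{-1/2}$. So $p(o)\ge1/L$ whp.

Moving the root to a child $u$ multiplies $w$ by $s(u)/(k-s(u))$. Hence whp, for all $v\in T^2$,
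$$p(v)\ge\frac1L\prod_{u\succeq v}\frac{s(u)}{2m}.\tag{S7}$$

**Step 2: independent subtrees.** Grow both trees in continuous time. Put
$$Y_1=L+L^{1/4},\qquad Y_2=L-L^{1/3},\qquad \sigma_i=\log|T^i|-Y_i-\log L .$$
A *seed* of $T^i$ is a node born during $[\sigma_i,\sigma_i+1]$ to a parent born before $\sigma_i$.

Each node gives birth at rate at least $\rho$. So by Lemma 6(b), whp $T^i$ has at least $e^{\sigma_i}/L=|T^i|e^{-Y_i}/L^2$ seeds, and they all reach age $Y_i$ before the tree is stopped. Their subtrees at that age are independent copies of $\mathcal B(Y_i)$.

Call a seed *successful* if its copy has the property in the relevant part of Lemma 3 below. Whp a fixed positive fraction of the seeds are successful.

A successful seed $v$ has size at least $\exp(Y_i-Y_i^{1/5})$. In $T^1$ this exceeds $m\log^2n$, and $v$ has $O(\log n)$ ancestors. In $T^2$, it has $O(\sigma_2)=O(L^{1/3})$ ancestors, again by Lemma 6(b). Therefore whp, for all successful seeds $v$,
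$$
\prod_{u\succeq v}\frac{s(u)}{s(u)+3m}=1-o(1)\ \text{ in }T^1,\qquad \prod_{u\succeq v}\frac{s(u)}{2m}\ge e^{-O(L^{2/3})}\ \text{ in }T^2.\tag{S8}
$$

**Step 3: the case $\alpha\le0$.** Use Lemma 3(a), with $y=0$ in $T^2$ and $y=-\alpha L$ in $T^1$. Let $A\subset T^2$ and $B\subset T^1$ be the resulting sets of children of successful seeds. Then
$$|A|\ge c'me^{-\rho Y_2}/L^2,\qquad |B|\ge c'ne^{-\rho Y_1}m^{\alpha\gamma}/L^2 .$$
Since $1-2\rho+\alpha\gamma=0$,
$$\theta|A||B|\ge c'L^{-4}\exp\big(\rho L^{1/3}-\rho L^{1/4}\big)\to\infty .$$
The noise is independent of the trees, so whp it contains an edge $x_0x_1$ with $x_0\in A$ and $x_1\in B$.

By (S7) and (S8), $p(x_0)\ge m^{-1-o(1)}$. Also $\deg x_1\ge m^{-\alpha\gamma-o(1)}$ and $s(x_1)\ge m^{-\alpha-o(1)}$. Now (S1), (S2) and (S8) give
$$Q(F,x)\ge nm^{-2\gamma}\cdot m^{-1}\cdot m^{-\alpha\gamma}\cdot m^{-\alpha-1}\cdot m^{-o(1)}=nm^{-(3+\alpha)-o(1)}=n^{1-a-o(1)}.$$

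**Step 4: the case $\alpha>0$, endpoints.** Let $\beta$ attain the maximum that defines $\kappa$, and let $h$ and $\omega$ be as in Lemma 3(b). That lemma, with (S7) and (S8), gives sets $A\subset T^2$ and $B\subset T^1$ with
$$|A|\ge m^{\omega-o(1)},\qquad |B|\ge nm^{\omega-1-o(1)},$$
such that, for all $v\in A$ and $v'\in B$,
$$
p(v)\ge e^{-(h+o(1))L^2},\qquad\prod_{u\succeq v'}\frac{s(u)}{s(u)+3m}\ge e^{-(h+o(1))L^2}.\tag{S9}
$$

We have $\varphi'(\beta)=2h$, so the derivative of $\varphi(\beta)/\beta$ at the maximizer is $(2h-\kappa)/\beta$. Hence $\kappa\ge2h$, with equality unless $\beta=\log\lambda$. In either case,
$$2\omega-1=2\beta h-\varphi(\beta)=-(\kappa-2h)\log\lambda .$$

Choose $\varepsilon>0$ with $a^2(\kappa+\varepsilon)<\kappa$. Put $r=\lceil(\kappa-2h+\varepsilon)L\rceil$ and $J=r+1$. For $\lambda'\in(1,\lambda)$ close enough to $\lambda$,
$$\theta|A||B|(\lambda')^r\to\infty.\tag{S10}$$

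**Step 5: joining $A$ to $B$.** The *cells* are the components of the subgraph of $T^1$ induced by the peripheral nodes. Each cell contains all descendants of its nodes and has fewer than $S$ nodes. By Lemma 8 and (1), we can fix $S$ so large that $d_{0,S}>0$ and
$$\sum_{i<S}c\,d_{i,S}(\lambda')^{-1-i}>1.\tag{S11}$$

Set $A_0=A$. For $t=0,\dots,r-1$ in turn, reveal the noise edges between $A_t$ and the cells not yet used. For each cell that is hit, choose one such edge, with endpoint $u$ in the cell. Put each node of the cell at tree distance $i$ from $u$ into $A_{t+1+i}$, and mark the cell as used. Every node of $A_t$ is then the end of a path with $t$ edges that starts in $A$ and continues through used cells.

Noise degrees are at most $\log n$ whp. We may therefore assume that at most $2m(1+S\log n)^r=n^{o(1)}$ nodes are ever reached.

Given the past, the number of nodes that step $t$ adds to $A_{t+1+i}$ is a sum of independent bounded variables, one for each unused cell. Its mean is at least $(c\,d_{i,S}-o(1))|A_t|$, as one sees by counting the cells hit by exactly one edge. Its variance is $O(|A_t|)$. By Chebyshev's inequality, it is within $|A_t|^{2/3}$ of its mean except with probability $O(|A_t|^{-1/3})$.

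We now use induction on $t$, with the term $i=0$ for $t<S$ and with (S11) afterwards. This gives $|A_t|\ge c'|A|(\lambda')^t$ for all $t\le r$. The total failure probability is $O(r|A|^{-1/3})=o(1)$.

No pair between $A_r$ and the part of $B$ outside the used cells has been examined, and this part has $(1-o(1))|B|$ nodes. By (S10), whp one of these pairs is a noise edge. It completes a route $x$ with $r$ interior nodes.

**Step 6: the likelihood ratio.** Under the merge, degrees decrease only at the interior nodes and their former parents. These have degree at most $S$, and the total decrease is at most $2r$. With the remarks on sizes after Definition 3, this gives
$$
\frac{w(F^x)}{w(F)}\ge p(x_0)\,(S+\alpha)^{-2r}(3m)^{-r}\prod_{u\succeq x_{r+1}}\frac{s(u)}{s(u)+3m}.
$$
By (S1) and (S9),
$$Q(F,x)\ge n\,e^{-(\kappa+\varepsilon+o(1))L^2}=n^{1-a^2(\kappa+\varepsilon)/\kappa-o(1)}.$$
The exponent has a positive limit by the choice of $\varepsilon$. ∎

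**Lemma 3.** *In each of the following two settings there is a constant $c_0>0$ such that, for large $Y$, with probability at least $c_0$, we have $|\mathcal B(Y)|\ge e^{Y-Y^{1/5}}$ and $\mathcal B(Y)$ has the stated property.*

*(a) Let $y\ge0$ with $Y-y\to\infty$. The founder has at least $\frac12e^{\gamma(Y-y)}$ children of size at least $e^{y-Y^{1/5}}$ and degree at least $e^{\gamma y-Y^{1/5}}$.*

*(b) Fix $\beta>0$, and put*
$$h=\rho\int_0^1xe^{-\beta x}dx,\qquad \omega=\gamma+\rho\int_0^1e^{-\beta x}dx+\beta h.$$
*There are at least $e^{(\omega-o(1))Y}$ nodes $v$ of depth at most $Y$ with*
$$\sum_{u\succeq v}(Y-\log s(u))_+\le(h+o(1))Y^2.$$

*Proof.* (a) By Lemma 6(a), the number of children of the founder of age at least $y$, divided by $e^{\gamma(Y-y)}$, converges in law to $\mathrm{Gamma}(1+\alpha,1)$. These children meet the two requirements independently, each with probability $1-o(1)$. The bound on $|\mathcal B(Y)|$ also holds with probability $1-o(1)$.

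(b) Give a node of age $y$ the weight $g(y)=e^{-\beta(1-y/Y)}$. Give each $v$ other than the founder the product of the weights on its line, founder excluded. Let $Z$ be the sum of these products. In the notation of Lemma 6(d), and since $e^{-\beta}\le g\le1$,
$$\mathbb EZ=f(Y)\asymp e^{\gamma Y+\bar g(Y)}=e^{(\omega-\beta h)Y}.$$
Split pairs of nodes according to the age $y$ of their last common ancestor, and use $g^2\le g$. This gives
$$
\mathbb EZ^2\le Cf(Y)^2+C\int_0^Ye^{\gamma(Y-y)+\bar g(Y)-\bar g(y)}\,e^{2\gamma y+2\bar g(y)}dy\le C(\mathbb EZ)^2 .
$$

Consider the law of a tree with a marked node $v$ that is obtained by normalizing the sum $\mathbb EZ$. By Lemma 6(c), the age $x$ of $v$ has density proportional to $g(x)e^{-\gamma x-\bar g(x)}$, so it is tight. Given $x$, the ages of the intermediate nodes on the line form a Poisson process of intensity $\rho g$ on $(x,Y)$.

Under this law, the following three properties hold with probability $1-o(1)$.

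- The depth of $v$ is at most $Y$. This holds because $\rho<1$.
- The sum of $Y-y$ over the ages $y$ on the line is within $Y^{7/4}$ of $hY^2$. Indeed, given $x$, it has mean $hY^2+O((1+x)Y)$ and variance $O(Y^3)$.
- Every node of age $y$ on the line, founder included, has size at least $e^{y-Y^{1/5}}$. Indeed, its subtree stochastically dominates $\mathcal B(y)$, so Lemma 6(a) bounds each failure probability by $Ce^{-\rho Y^{1/5}}$.

Let $Z'$ be the part of $Z$ that comes from nodes with these properties. Then $\mathbb EZ'\sim\mathbb EZ$ and $\mathbb EZ'^2\le C(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z'\ge\mathbb EZ/2$ with probability bounded below. Each term of $Z'$ equals $e^{-(\beta h+o(1))Y}$, which gives the required number of nodes. ∎

## S2 Proofs for Section 4

### S2.1 Useful intermediate results

Grow the trees in continuous time. By Lemma 6(b), it is enough to fix a constant $C_0$ and prove our claims on the event that $|\tau_{n_k}-\log n_k|\le C_0$ for all $k$.

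Let $t_k=\log n_k+C_0$. For $u\in T^k$, let $y(u)$ be its age at time $t_k$. We will bound sums over $T^k$ by sums over the process continued to time $t_k$.

By Lemma 6(a) and a union bound, whp $\deg(u)\le\frac12(\log n)^2e^{\gamma y(u)}$ for all $u$. Under the assumptions of Theorem 2, noise degrees are at most $\log n$ whp. Hence whp
$$D(u)\le(\log n)^2e^{\gamma y(u)}\quad\text{for all }u.\tag{S12}$$

Each $n_k$ exceeds every power of $\log n$, so the noise degrees are $o(n_k^\gamma)$. By Lemma 7, $v_k$ then has arrival index $O_p(1)$, and
$$D(v_k)\asymp_pn_k^\gamma,\qquad\Delta\asymp_pn^\gamma.\tag{S13}$$
For the same reason, whp both founders of $T^k$ and all ancestors of $v_k$ have degree at least $D(v_k)/b$.

### S2.2 Proof of Theorem 2

By Lemma 4 below and (S13), whp every node other than $v_1,\dots,v_K$ has
$$I(v)\le n^\gamma(\log n)^{7/2}<b\Delta,$$
and so is not a leader.

Every node ranked above $v_k$ lies outside community $k$. Apply Lemma 5 below with $L'=\log n_k-7\gamma^{-1}\log\log n$. If $\alpha\le0$, then since $1+\gamma=\gamma(3+\alpha)$,
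$$I(v_k)\ge n_k^{1+\gamma-o(1)}\ge n^{a\gamma-o(1)}.$$
If $\alpha>0$, then for every $\varepsilon>0$,
$$I(v_k)\ge\exp\big(\gamma(\kappa-\varepsilon)\log^2n_k\big)\ge n^{\gamma a^2(1-\varepsilon/\kappa)}.$$
For small $\varepsilon$, both bounds exceed $b\Delta=n^{\gamma+o(1)}$. This proves the first claim.

For the second claim we may assume that $\zeta<\gamma$. Apply Lemma 5 with $L'=(\zeta\log n_k-6\log\log n)/\gamma$. Let $v\ne v_k$ be a node of community $k$ with $D(v)\ge n_k^\zeta$. Any path from $v$ to a node of higher rank outside the community costs at least
$$n_k^{\zeta+2\zeta/\gamma-1-o(1)}.$$
By the assumption on $\zeta$, we have $\zeta+2\zeta/\gamma-1>\gamma$, so the path in Lemma 4 is cheaper. Thus $v$ points to a node of its own community, whose degree is again at least $n_k^\zeta$. Repeating this argument leads to $v_k$. ∎

**Lemma 4.** *Whp, for every $k$ and every $v\ne v_k$ in $T^k$, the tree path from $v$ to $v_k$ costs at most $n_k^\gamma(\log n)^{7/2}$.*

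*Proof.* The founders and the ancestors of $v_k$ contribute factors equal to $1$ in (2). It remains to consider the strict ancestors $u$ of $v$, on the line from $v$ to its founder.

Let $N_u$ be the number of children of $u$ that lie off this line and are born by time $t_k-2C_0$. Then $D(u)\ge1+N_u$. Also, by (S12),
$$D(v)/b\le U_v:=e^{\gamma y(v)}/(\log n)^2.$$

Under the law of Lemma 6(c), the $N_u$ are independent, and $N_u\sim\mathrm{NB}(1/\gamma,e^{-\gamma(y(u)-2C_0)_+})$. Since $y(u)\ge y(v)$,
$$\mathbb P(N_u=i)\le C(i+1)^{1/\gamma-1}e^{-y(v)}.$$
Therefore
$$
\mathbb E\max\Big\{1,\frac{U_v}{1+N_u}\Big\}^{1/\gamma}\le1+\frac C{(\log n)^{2/\gamma}}\sum_{0\le i<U_v}\frac1{i+1}\le1+\frac C{\log n}.
$$
Lemma 6(d), with the constant weight $1+C/\log n$, now gives
$$
\mathbb E\sum_ve^{y(v)}\prod_u\max\Big\{1,\frac{U_v}{1+N_u}\Big\}^{1/\gamma}\le2e^{t_k}+C\int_0^{t_k}e^ye^{(1+C/\log n)(t_k-y)}dy\le Cn_k\log n .
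$$
So whp every term of this sum is at most $n_k(\log n)^{3/2}$. Raise this bound to the power $\gamma$, and apply (S12) to the leading factor $D(v)$ in (2). ∎

**Lemma 5.** *Fix $k$, put $L=\log n_k$, and let $c'L\le L'\le L$. Consider the paths that start at a node $v\in T^k$ with $D(v)\ge(\log n)^6e^{\gamma L'}$ and end outside $T^k$ at a node of degree at least $D(v)$.*

*(a) Whp each such path costs at least $D(v)\,e^{2L'-L-o(L)}$.*

*(b) If $\alpha>0$ and $L'\sim L$, then for every $\varepsilon>0$, whp each such path costs at least $e^{\gamma(\kappa-\varepsilon)L^2}$.*

*Proof.* Call a node $u$ *old* if $y(u)\ge L'$, and *young* otherwise. For a path $P$, put
$$H(P)=\sum_{u\in P}(L'-y(u))_+ .$$
By (S12), a path $P$ as in the statement has old endpoints and costs at least $D(v)e^{\gamma H(P)}$.

Such a path contains a *crossing*, by which we mean a path from an old node of $T^k$ to an old node outside $T^k$, with a young interior. It suffices to bound $H$ from below on crossings.

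Let $g$ be a weight function on $[0,L')$, extended by zero. The weight of a path is the product of $g(y(u))$ over its young nodes. Cut a crossing at its edges outside $F$, of which there is at least one. Ancestors of old nodes are old. So the first piece descends from an old node, the last piece ascends to one, and all the other pieces are young.

Let $X_l$ be the total weight of the paths in $T^l$ that start at an old node and then descend through young nodes, single old nodes included. Let $\Phi$ be the total weight of the directed paths in $F$ whose nodes are all young, again with single nodes included. Given the trees and the ages, the expected total weight of crossings is at most
$$\theta X_k\Big(\sum_lX_l\Big)\sum_{i\ge0}(\theta\Phi)^i.\tag{S14}$$

By Lemma 6(d), the ages in $T^l$ have intensity at most $2\rho e^{t_l-y}dy$, apart from the two founders of age $t_l$. An old node of age $y$ contributes $1+f(y)$ to $X_l$ in expectation. A young node of age $y$, as an apex, contributes at most $Cg(y)(1+f(y))^2$ to $\Phi$. The last bound also covers the paths through the edge between two young founders.

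(a) Take $g(y)=e^{-\gamma(L'-y)}$, so that a path has weight $e^{-\gamma H}$. Then $\bar g\le\rho/\gamma$, and hence $f(y)\le CLe^{\gamma(y-L')}$. Integrating over the ages gives
$$\mathbb EX_l\le CLn_le^{-L'},\qquad\theta\,\mathbb E\Phi\le CL^2e^{-\gamma L'}\to0 .$$
By (S14), the sum of $e^{-\gamma H}$ over all crossings is $O_p(L^2e^{L-2L'})$. This proves (a).

(b) Choose $\beta>\log\lambda$ with $\varphi(\beta)/\beta>\max\{0,\kappa-\varepsilon/2\}$. Take $g(y)=e^{-\beta(1-y/L')}$, so that a path has weight $e^{-\beta H/L'}$.

The function $\bar g$ is convex on $[0,L']$. Hence, for $y\le L'$,
$$2\bar g(y)\le(1-2\gamma-\varphi(\beta))\,y,$$
with equality at $y=L'$. Using $1+f(y)\le e^{\gamma y+\bar g(y)}$, we get $\mathbb EX_l\le Cn_le^{-\rho L'+\bar g(L')}$. Therefore
$$\theta X_k\sum_lX_l=O_p\big(e^{L-L'-\varphi(\beta)L'}\big).\tag{S15}$$

It remains to keep $\theta\Phi$ below $1$. Fix $z\in(e^{-\beta},1/\lambda)$ and a large constant $y_0$. The paths whose apex has age greater than $y_0$ contribute to $\theta\,\mathbb E\Phi$ at most
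$$C\int_{y_0}^\infty e^{-\varphi(\beta)y}dy+o(1).$$
On every other path, each node has weight at most $z$ once $n$ is large. By Lemma 8, these paths contribute to $\theta\Phi$ at most
$$cz\Big(1+\frac{2z}{1-\nu z}\Big)+o_p(1).$$
By (1), the main term is less than $1$. Letting $y_0\to\infty$ shows that $\theta\Phi$ is whp bounded away from $1$.

By (S14), (S15) and Markov's inequality, whp every crossing has $H\ge(\varphi(\beta)/\beta-o(1))L^2$. This proves (b). ∎

### S2.3 Proof of Theorem 3

By Chernoff bounds, whp all noise degrees are at most $R:=6n\theta+2\log n$. Moreover, $R\le C(\log n)\min_uD(u)$ whp. This is immediate when $n\theta\le10\log n$, and otherwise all degrees are at least $n\theta/2$ whp. Since $R\le n^{\gamma-c'}$, (S13) and the sentence after it remain valid.

Lemma 4 also remains valid. If $D(v)\le2R$, every factor in the product in (2) equals $1$, so the cost is at most $2R$. If $D(v)>2R$, then $D(v)\le2\deg(v)$, so (S12) holds at $v$. The proof of Lemma 4 uses (S12) only at $v$. Thus no node other than $v_1,\dots,v_K$ is a leader.

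Now let $D(v)\ge n^\gamma/\log n$, and consider a path of cost at most $b\Delta$ from $v$ to a node of higher rank. By (2) and (S13), all its nodes have degree at least $n^\gamma/(\log n)^C$. They therefore have age at least $\log n-C\log\log n$.

By Lemma 6(d), whp there are at most $(\log n)^C$ nodes of such age. Since $\theta$ is polynomially small, whp no noise edge joins two of them. So the path stays within one community. It follows that each $v_k$ is a leader, and that the pointers from any such $v$ lead to the leader of its own community. ∎

## S3 Technical Lemmas

We write $X\sim\mathrm{NB}(\xi,p)$ when $\mathbb P(X=i)=\frac{\Gamma(\xi+i)}{\Gamma(\xi)\,i!}p^\xi(1-p)^i$ for $i\ge0$.

**Lemma 6.**

*(a) A node of age $y$ has $\mathrm{NB}(1+\alpha,e^{-\gamma y})$ children, and $|\mathcal B(y)|-1\sim\mathrm{NB}(\rho,e^{-y})$. If $X\sim\mathrm{NB}(\xi,p)$, then for $C=C(\xi)$ and all $x>0$,*
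$$\mathbb P(X=i)\le C(i+1)^{\xi-1}p^\xi,\qquad\mathbb P(1+X\le x/p)\le Cx^\xi,\qquad\mathbb P(X>x/p)\le Ce^{-x/2}.$$

*(b) Almost surely, $e^{-t}|\mathcal B(t)|$ has a finite positive limit. Hence $\tau_N-\log N$ is tight. The height of $\mathcal B(t)$ is at most $8t$ whp as $t\to\infty$.*

*(c) In $\mathcal B(y)$, the lines of descent from the founder with successive ages $y>y_1>\dots>y_j$ have intensity $\rho^je^{\gamma(y-y_j)}dy_1\cdots dy_j$. Given such a line (that is, under the Palm law), its nodes produce their other offspring independently. The last node has $\chi\sim\mathrm{Gamma}(1+\alpha,1)$, and the earlier nodes have $\chi\sim\mathrm{Gamma}(2+\alpha,1)$.*

*(d) Give a node of age $x$ a bounded weight $g(x)\ge0$, multiply weights along paths, and put $\bar g(y)=\rho\int_0^yg$. In $\mathcal B(y)$, the lines that end at an age in $dx$, with the founder's weight omitted, have expected total weight*
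$$\rho g(x)\,e^{\gamma(y-x)+\bar g(y)-\bar g(x)}dx .$$
*The integral $f(y)$ of this expression over $(0,y)$ satisfies $1+f(y)\le e^{\gamma y+\bar g(y)}$. The directed paths whose apex is the founder have expected total weight*
$$g(y)\big(1+2f(y)+f(y)^2/\rho\big).$$

*Proof.* (a) The two counts are pure birth processes, with rates $\gamma(i+1+\alpha)$ and $i+\rho$ in state $i$. This gives their laws. The first bound follows from Stirling's formula, and the second by summing the first. The third follows from $\mathbb Ee^{pX/2}\le3^\xi$.

(b) The process $e^{-t}(|\mathcal B(t)|-\gamma)$ is a positive martingale, and by (a) its limit has a Gamma law. By (c), the expected number of nodes at depth $j$ is at most $e^{\gamma t}(\rho t)^j/j!$. This tends to zero for $j=\lfloor8t\rfloor$.

(c) Apply the Mecke formula for Poisson processes at each node of the line. Each birth on the line contributes a factor $\chi\gamma e^{\gamma x}$, where $x$ is the parent's age at the birth. Now $\gamma\,\mathbb E\chi=\rho$, and size-biasing turns $\mathrm{Gamma}(1+\alpha,1)$ into $\mathrm{Gamma}(2+\alpha,1)$.

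(d) Integrate (c) over the intermediate ages and sum over $j$. For the inequality, use $e^{\gamma(y-x)}\le e^{\gamma y}$. A path whose apex is the founder has zero, one or two descending legs. Two legs start at different children, which gives the factor $\mathbb E\chi^2/(\mathbb E\chi)^2=1/\rho$. ∎

**Lemma 7** (Sénizergues, 2021, in the form quoted by Wang and Xu, 2026). *List the degrees of an $\mathrm{APA}(\alpha)$ tree of size $N$ in order of arrival, and divide them by $N^\gamma$. For $q>2+\alpha$, this sequence converges almost surely in $\ell_q$, and each coordinate of the limit has a density.*

In particular, the maximum degree and the degree of each fixed node are $\asymp_pN^\gamma$. Also, for each $\varepsilon>0$, the last node with degree at least $\varepsilon N^\gamma$ has arrival index $O_p(1)$.

**Lemma 8.** *Let $\alpha>0$, and consider an $\mathrm{APA}(\alpha)$ tree of size $N\to\infty$. Put $d_0=1$ and $d_i=2\nu^{i-1}$ for $i\ge1$.*

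*(a) For $0<z<1/\nu$, summing over ordered pairs of nodes,*
$$\frac1N\sum_{u,v}z^{\mathrm{dist}(u,v)}\to\sum_id_iz^i=1+\frac{2z}{1-\nu z}\quad\text{in probability.}$$

*(b) The number of ordered pairs at distance $i$ that lie in a common cell, divided by $N$, converges in probability to a constant $d_{i,S}$. Moreover, $d_{i,S}\to d_i$ as $S\to\infty$.*

*Proof.* Let $E$ be an independent standard exponential variable. We use two results of Rudas, Tóth and Valkó (2007, Theorems 1 and 2), applied to the descendants of each founder.

- For every bounded function $\phi$ of a rooted tree, the average of $\phi$ over the subtrees of all nodes converges almost surely to $\mathbb E\phi(\mathcal B(E))$.
- The subtree of the parent of a uniformly chosen node converges in law to a finite random tree.

(a) Let $\phi$ be the sum of $z^{\text{length}}$ over the directed paths whose apex is the root. Take $g\equiv z$ in Lemma 6(d), and put $\mu=\gamma+\rho z$, which is less than $1/2$. Then $f(y)=\rho z(e^{\mu y}-1)/\mu$, and
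$$
\mathbb E\phi(\mathcal B(E))=\int_0^\infty e^{-y}\Big(1+2f+\frac{f^2}\rho\Big)dy=1+\frac{2z}{1-z}+\frac{2z^2}{(1-z)(1-2\mu)}=1+\frac{2z}{1-\nu z}.
$$
Here we used $1-\mu=\rho(1-z)$ and $1-2\mu=(1-\nu z)/(\nu-1)$.

The first result above applies to $\phi\,\mathbf 1\{\text{size}\le S_0\}$. The remainder $\phi\,\mathbf 1\{\text{size}>S_0\}$ increases as the tree grows. On the event $\tau_N\le\log N+C_0$, its sum is therefore at most its sum at time $\log N+C_0$. The latter has mean at most
$$CN\,\mathbb E\big[\phi(\mathcal B(E))\,\mathbf 1\{|\mathcal B(E)|>S_0\}\big]+O(N^{2\mu}).$$
The last term accounts for the paths through the founders, and it is $o(N)$. Let $S_0\to\infty$ and then $C_0\to\infty$.

(b) Two nodes lie in a common cell exactly when the apex of their path is peripheral. The count is thus the sum of a bounded function of the subtree of the apex's parent, so it converges after division by $N$.

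By comparing coefficients in (a), the pairs at distance $i$ whose apex has size at most $S_0$ have a limiting density that increases to $d_i$ as $S_0\to\infty$. In particular, $d_{i,S}\le d_i$. Each such apex accounts for at most $S_0^2$ pairs. By the second result above, the limiting fraction of non-peripheral nodes tends to zero as $S\to\infty$. Hence $d_{i,S}\to d_i$. ∎
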